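# A one-step proof of convergence for the alternating proximal algorithm with quasi distances on Hadamard manifolds under the Kurdyka-Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Cruz Neto, Oliveira, Soares and Soubeyran for the exact alternating proximal algorithm on Hadamard manifolds. The objective is bounded below, has the Kurdyka-Łojasiewicz property, and consists of two lower semicontinuous terms and a coupling whose gradient is Lipschitz on bounded sets. The costs to change are quasi distances comparable to the Riemannian distances, and the step sizes stay between two positive constants. Adding the two inequalities that define a round of the algorithm shows that, locally, the round is at most a constant times longer than any move reaching an equally good value. The Kurdyka-Łojasiewicz property bounds the length of the shortest such move, and the bounds telescope. The proof uses no subdifferential calculus, no derivative of the costs and no concavity of the desingularizing function. It also gives a sharper length estimate.

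**Key words:** proximal algorithm; alternation; quasi distance; sublevel set; Hadamard manifold; Kurdyka-Łojasiewicz property; inertial Nash equilibrium.

**MSC Subject Classification:** Primary: 65K10, 49J52, 90C26; Secondary: 53B20, 91A10.

## 1 Introduction.

**The problem: does alternating play settle down?** Two players choose actions $x\in M$ and $y\in N$ in Hadamard manifolds. Their losses are $f(x)+\Psi(x,y)$ and $g(y)+\Psi(x,y)$, so the game has the potential
$$H(x,y)=f(x)+g(y)+\Psi(x,y).$$
They move in turn, and each pays for changing his action:
$$\begin{cases} x_{k+1}\in\arg\min\{H(p,y_k)+\frac1{2\lambda_k}C_M^2(x_k,p):\ p\in M\},\\[4pt] y_{k+1}\in\arg\min\{H(x_{k+1},q)+\frac1{2\mu_k}C_N^2(y_k,q):\ q\in N\}.\end{cases}\tag{1.1}$$
The costs $C_M,C_N$ need not be symmetric. Write $z_k=(x_k,y_k)$ and $h_k=H(z_k)$.

The main theorem of Cruz Neto et al. [10, Theorem 4.1] concerns a point $\bar z$ at which $H$ has the Kurdyka-Łojasiewicz (KL) property, with desingularizing function $\varphi$. Suppose that the assumptions $(\mathcal A)$ of Section 3 hold, that the sequence starts close enough to $\bar z$ in position and in value, and that its values stay above $H(\bar z)$. Then the sequence remains near $\bar z$, obeys an explicit length estimate and converges to a critical point. In the rest of this introduction we take $H(\bar z)=0$.

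**Literature on the two-step argument.** The proof in [10] follows the Euclidean one of Attouch et al. [2], which builds on Attouch and Bolte [1]. Its most streamlined forms known to us are those of Attouch et al. [3] and Bolte et al. [8]; for manifolds see Bento et al. [5]. It is still the argument used in recent work such as Bento et al. [6] and Tao [17]. With $s_k=d(z_k,z_{k+1})$, it supplements the decrease of $h_k$ by four steps:

i) calculus rules for subdifferentials produce an element of $\partial H(z_k)$ of size $O(s_{k-1})$;

ii) the KL inequality and the concavity of $\varphi$ bound the quotient $s_k^2/s_{k-1}$;

iii) the arithmetic-geometric mean inequality turns this bound into a recursion between consecutive steps, which is summed inside an induction that confines the iterates;

iv) convergence of the values along subsequences and closedness of $\partial H$ show that the limit is critical.

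**Literature on sublevel sets.** For the proximal point algorithm, with one block and the distance itself as cost, there is a more direct argument due to Bolte et al. [7]; see also Lewis and Tian [16, Section 4]. There $z_{k+1}$ is a nearest point to $z_k$ in the set $[H\le h_{k+1}]$, and the KL inequality puts this set within distance $\varphi(h_k)-\varphi(h_{k+1})$ of $z_k$. Dello Schiavo et al. [11, Theorem 1.6] give a local version. The distance estimate comes from the theory of error bounds of Ioffe [14] and Azé and Corvellec [4]. These are the works closest to ours, and we take our strategy from them. Their nearest point property, however, fails for (1.1), because the players move separately and their costs are not the distance.

**One inequality for a round of play.** Our observation is that the nearest point property survives up to a constant. On each ball there are explicit constants $a>0$ and $K\ge1$ such that
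$$H(w)\ \ge\ h_{k+1}+a\,(s_k+r)(s_k-Kr),\qquad r=d(z_k,w),\tag{1.2}$$
whenever $z_k$, $z_{k+1}$ and $w$ lie in the ball. This follows by adding the two inequalities that define (1.1), and it does two jobs. If $H(w)\le h_{k+1}$, it says that $s_k\le Kr$, which leads to
$$s_k\le K\,[\varphi(h_k)-\varphi(h_{k+1})].$$
If instead $w$ is fixed and $k\to+\infty$, it shows that limit points are critical. We have not found this argument for alternating methods in the literature.

Steps i)–iv) are thus replaced by (1.2), the distance estimate and a telescoping sum. We prove the distance estimate by one minimization on a compact ball, so that only textbook facts on Hadamard manifolds are quoted. We obtain the estimates of [10, Theorem 4.1] under weaker hypotheses and with a smaller constant. The printed statement of that theorem also names $\bar z$ as the limit. This holds when $\bar z$ is an accumulation point, as in [10, Remark 4.1], but not in general (Remark 3.1).

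Section 2 collects the geometric notions and proves the distance estimate. Section 3 proves (1.2) and the convergence theorems. Section 4 returns to the game, and Section 5 concludes.

## 2 Action spaces: tools from Riemannian geometry.

### 2.1 Hadamard manifolds.

Throughout, $M$ and $N$ are finite dimensional Hadamard manifolds, not both reduced to a point. The product $Z=M\times N$ is again a Hadamard manifold, with distance $d=(d_M^2+d_N^2)^{1/2}$. Open and closed balls are written $B(z,R)$ and $\bar B(z,R)$.

We use three standard facts about a Hadamard manifold (see do Carmo [12] and Ferreira and Oliveira [13]):

- closed balls are compact;
- balls are geodesically convex;
- the function $d^2(z,\cdot)$ is smooth, and its gradient at $v$ has norm $2d(z,v)$.

### 2.2 Subgradients.

Let $H:Z\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $\partial H$ be its limiting subdifferential (Ledyaev and Zhu [15]). A point $w$ is *critical* if $0\in\partial H(w)$.

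We say that a function $\chi$, of class $C^1$ near $w$, *touches $H$ from below at $w$* if $\chi\le H$ near $w$ and $\chi(w)=H(w)$. In that case $\operatorname{grad}\chi(w)$ is by definition a Fréchet subgradient, so
$$\operatorname{grad}\chi(w)\in\partial H(w).\tag{2.1}$$
Nothing else about $\partial H$ will be used.

### 2.3 Kurdyka-Łojasiewicz inequality and sublevel sets.

**Definition 2.1.** *Let $\bar h=H(\bar z)$ be finite. We say that $H$ has the KL property at $\bar z$, with data $(U,\eta,\varphi)$, if $U$ is a neighbourhood of $\bar z$, $\eta\in(0,+\infty]$, the function $\varphi:[0,\eta)\to\mathbb R_+$ is continuous, and:*

*(i) $\varphi(0)=0$, and $\varphi$ is $C^1$ on $(0,\eta)$ with $\varphi'>0$;*

*(ii) every $w\in U$ with $\bar h<H(w)<\bar h+\eta$ satisfies*
$$\varphi'(H(w)-\bar h)\,\operatorname{dist}(0,\partial H(w))\ge1.\tag{2.2}$$

In [10] the function $\varphi$ is also required to be concave.

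The next lemma is a local form of a known estimate [4, 7, 14]. Its proof is the usual penalization argument, with a smooth penalty in the spirit of Borwein and Preiss [9].

**Lemma 2.1.** *Let $H$ be lower semicontinuous and have the KL property at $\bar z$, with data $(U,\eta,\varphi)$ and $H(\bar z)=0$. Suppose that*
$$0\le t\le H(z)<\eta,\qquad R>\varphi(H(z))-\varphi(t),\qquad \bar B(z,R)\subset U.$$
*Then $H(w)\le t$ for some $w\in\bar B(z,R)$.*

*Proof.* Suppose that $H>t$ on $\bar B(z,R)$. Put $\varepsilon=R-\varphi(H(z))+\varphi(t)>0$ and
$$P=\sqrt{d^2(z,\cdot)+\varepsilon^2},\qquad \tilde H=\min\{H,H(z)\}.$$
The function $P$ is smooth and $\|\operatorname{grad}P\|=d(z,\cdot)/P<1$. The lower semicontinuous function $\varphi\circ\tilde H+P$ attains its minimum $m$ over $\bar B(z,R)$ at some point $w$. Comparison with $z$ gives
$$m=\varphi(\tilde H(w))+P(w)\le\varphi(H(z))+\varepsilon=\varphi(t)+R.$$
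Since $\tilde H(w)>t$, we get $d(z,w)<P(w)<R$, so $w$ is interior to the ball. Moreover, either $w=z$, or $P(w)>\varepsilon$ and hence $\tilde H(w)<H(z)$. In both cases $H(w)=\tilde H(w)\in(0,\eta)$.

Therefore $\chi=\varphi^{-1}\circ(m-P)$ is defined and $C^1$ near $w$, with $\chi(w)=H(w)$. By minimality, $\chi\le\tilde H\le H$ near $w$. Now (2.1) gives
$$\varphi'(H(w))\operatorname{dist}(0,\partial H(w))\le\varphi'(H(w))\,\|\operatorname{grad}\chi(w)\|=\|\operatorname{grad}P(w)\|<1,$$
which contradicts (2.2). ∎

## 3 The alternating proximal algorithm.

A *quasi distance* is a nonnegative function $C$ of two points which satisfies the triangle inequality and for which $C(x,p)=C(p,x)=0$ holds exactly when $x=p$. Our assumptions are those of [10], without the differentiability of the costs:

$$(\mathcal A):\begin{cases} H=f+g+\Psi,\text{ with } f,g \text{ proper and lower semicontinuous};\\ \Psi \text{ is } C^1 \text{ and }\operatorname{grad}\Psi\text{ is Lipschitz on bounded sets};\\ \inf H>-\infty\text{ and } H(\cdot,y_0)\text{ is proper};\\ C_M,C_N\text{ are quasi distances and, for some } 0<\alpha\le\beta,\\ \qquad\alpha d_M\le C_M\le\beta d_M,\quad \alpha d_N\le C_N\le\beta d_N;\\ 0<t_1\le\lambda_k,\mu_k\le t_2\text{ for all }k.\end{cases}$$

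By the triangle inequality, $C_M(x,\cdot)$ and $C_N(y,\cdot)$ are $\beta$-Lipschitz. So, inductively, each function minimized in (1.1) is proper, lower semicontinuous and coercive. Hence the iterates exist, and $g(y_k)$ and $f(x_{k+1})$ are finite for all $k\ge0$.

Let $(z_k)$ be any sequence satisfying (1.1), and put
$$h_k=H(z_k),\qquad s_k=d(z_k,z_{k+1}),\qquad a=\frac{\alpha^2}{2t_2}.$$
Comparing with $p=x_k$ and $q=y_k$ in (1.1) gives
$$h_{k+1}+a\,s_k^2\le h_k.\tag{3.1}$$
Thus $(h_k)$ is nonincreasing with a finite limit $h_\infty$, and $s_k\to0$.

### 3.1 The basic inequality.

Fix a ball $B=B(\bar z,\rho)$, where $\bar z=(\bar x,\bar y)$. Let $B_M$ and $B_N$ be the open balls of radius $\rho$ about $\bar x$ and $\bar y$, so that
$$B\subset B_M\times B_N\subset B(\bar z,\sqrt2\rho).$$
Let $\delta$ be a Lipschitz constant of $\operatorname{grad}\Psi$ on $B(\bar z,\sqrt2\rho)$. In particular,
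$$\|\operatorname{grad}_x\Psi(u,y)-\operatorname{grad}_x\Psi(u,q)\|\le\delta\, d_N(y,q)\qquad(u\in B_M,\ y,q\in B_N).\tag{3.2}$$
Let $\gamma\ge\alpha$ be such that $C_M\le\gamma d_M$ on $B_M\times B_M$ and $C_N\le\gamma d_N$ on $B_N\times B_N$. One may always take $\gamma=\beta$. Set
$$b=\frac{\gamma^2}{2t_1}\ge a,\qquad K=\frac{b+\delta}{a}\ge1.\tag{3.3}$$

**Proposition 3.1.** *Assume $(\mathcal A)$. If $z_k,z_{k+1},w\in B$ and $r=d(z_k,w)$, then*
$$H(w)\ge h_{k+1}+a\,(s_k+r)(s_k-Kr).\tag{3.4}$$

*Proof.* Let $w=(p,q)$. After cancelling $g(y_k)$ and $f(x_{k+1})$ respectively, the two lines of (1.1) give
$$\begin{aligned} f(x_{k+1})+\Psi(x_{k+1},y_k)+a\,d_M^2(x_k,x_{k+1})&\le f(p)+\Psi(p,y_k)+b\,d_M^2(x_k,p),\\ g(y_{k+1})+\Psi(x_{k+1},y_{k+1})+a\,d_N^2(y_k,y_{k+1})&\le g(q)+\Psi(x_{k+1},q)+b\,d_N^2(y_k,q).\end{aligned}$$
With $\theta(u)=\Psi(u,y_k)-\Psi(u,q)$, their sum reads
$$h_{k+1}+a\,s_k^2\le H(w)+b\,r^2+\theta(p)-\theta(x_{k+1}).$$
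By (3.2), $\theta$ is $\delta r$-Lipschitz on the convex set $B_M$. Also $d_M(p,x_{k+1})\le r+s_k$. Hence
$$H(w)-h_{k+1}\ \ge\ a\,s_k^2-b\,r^2-\delta r(r+s_k)\ =\ a(s_k+r)(s_k-Kr)+(b-a)\,r s_k,$$
and the last term is nonnegative. ∎

**Lemma 3.1.** *Assume $(\mathcal A)$. Every accumulation point $z^*$ of $(z_k)$ is critical and satisfies $H(z^*)=h_\infty$.*

*Proof.* Use (3.4) for a ball $B$ centred at $z^*$, along a subsequence converging to $z^*$. Since $s_k\to0$, the limit is
$$H(w)\ge h_\infty-aK\,d^2(z^*,w)\qquad(w\in B).$$
The choice $w=z^*$ and lower semicontinuity give $H(z^*)=h_\infty$. So the right-hand side touches $H$ from below at $z^*$, where its gradient is zero. ∎

### 3.2 Finite length and convergence to a critical point.

We can now prove the main theorem. The point is that its hypothesis (3.6) passes from each iterate to the next.

**Theorem 3.1.** *Assume $(\mathcal A)$, and let $H$ have the KL property at $\bar z$ with data $(U,\eta,\varphi)$. Let $\bar h=H(\bar z)$, let $B=B(\bar z,\rho)\subset U$, and let $K$ be given by (3.3). Suppose that*
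$$\bar h\le h_k<\bar h+\eta\quad\text{for all }k\ge0,\tag{3.5}$$
$$K\varphi(h_0-\bar h)+\alpha^{-1}\sqrt{2t_2(h_0-\bar h)}+d(z_0,\bar z)<\rho.\tag{3.6}$$
*Then, for all $k\ge0$:*

*(i) $z_k\in B(\bar z,\rho)$;*

*(ii) $d(z_k,z_{k+1})\le K[\varphi(h_k-\bar h)-\varphi(h_{k+1}-\bar h)]$, and therefore*
$$\sum_{i=k}^{+\infty}d(z_i,z_{i+1})\le K\varphi(h_k-\bar h).$$

*Moreover, $(z_k)$ converges to a critical point $z^*\in B(\bar z,\rho)$ with $H(z^*)=\bar h$. If $\bar z$ is an accumulation point of $(z_k)$, then $z^*=\bar z$.*

*Proof.* Subtracting a constant from $f$, we take $\bar h=0$. Put
$$V_k=d(z_k,\bar z)+K\varphi(h_k)+\sqrt{h_k/a},\qquad \Delta_k=\varphi(h_k)-\varphi(h_{k+1}).$$
Condition (3.6) says that $V_0<\rho$.

Suppose that $V_k<\rho$. By (3.1) and (3.5), $s_k\le\sqrt{h_k/a}$, so both $z_k$ and $z_{k+1}$ lie in $B$. Since $K\ge1$, we also have $d(z_k,\bar z)+\Delta_k<\rho$. Thus $\bar B(z_k,R)\subset B$ for all $R>\Delta_k$ close enough to $\Delta_k$.

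For such $R$, Lemma 2.1 provides $w\in\bar B(z_k,R)$ with $H(w)\le h_{k+1}$. Then (3.4) forces $s_k\le K\,d(z_k,w)\le KR$. Letting $R\downarrow\Delta_k$, we obtain
$$s_k\le K\Delta_k,\qquad\text{and so}\qquad V_{k+1}\le V_k+s_k-K\Delta_k\le V_k<\rho.$$
By induction, (i) and (ii) hold for all $k$.

Having finite length, $(z_k)$ converges to a point $z^*$, and $d(z^*,\bar z)\le V_0<\rho$. By Lemma 3.1, $z^*$ is critical and $H(z^*)=h_\infty\in[0,\eta)$. Inequality (2.2) cannot hold at a critical point, so $H(z^*)=0$. Finally, a convergent sequence has no accumulation point other than its limit. ∎

It remains to compare constants with the original statement.

**Corollary 3.1** (Cruz Neto et al. [10, Theorem 4.1]). *Assume $(\mathcal A)$, let $H$ have the KL property at $\bar z$ with data $(U,\eta,\varphi)$, and let $B(\bar z,\rho)\subset U$. Suppose that $C_M$ and $C_N$ are $C^1$ off the diagonal. Let $\tau$ bound the norms of their gradients in the second variable, for distinct points of $B_M$ and of $B_N$ respectively. Put*
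$$E=2t_2(\delta+2\tau\beta t_1^{-1})\alpha^{-2}.$$
*Suppose that $\bar h<h_k<\bar h+\eta$ for all $k$ and that*
$$E\varphi(h_0-\bar h)+\alpha^{-1}\sqrt{2t_2(h_0-\bar h)}+d(z_0,\bar z)<\rho.$$
*Then $(z_k)$ stays in $B(\bar z,\rho)$ and converges to a critical point, which is $\bar z$ if $\bar z$ is an accumulation point. For all $k\ge0$,*
$$\sum_{i=k+1}^{+\infty}d(z_i,z_{i+1})\le E\varphi(h_k-\bar h).\tag{3.7}$$

*Proof.* For $x,p\in B_M$, integration along the geodesic from $x$ to $p$ gives $C_M(x,p)\le\tau d_M(x,p)$. The same holds in $B_N$. In particular $\tau\ge\alpha$, and we may take $\gamma=\min\{\beta,\tau\}$. Then $\gamma^2\le\tau\beta$, so $K\le E$ and Theorem 3.1 applies. ∎

The estimate in [10] is (3.7) with the additional term $\alpha^{-1}\sqrt{2t_2(h_{k-1}-\bar h)}$ on the right.

**Remark 3.1.** Three points about [10, Theorem 4.1] deserve comment.

a) The costs are there said to be $C^1$. This has to be read off the diagonal, because a function that vanishes at $x$ and dominates $\alpha d_M(x,\cdot)$ is not differentiable at $x$. Theorem 3.1 needs no such hypothesis.

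b) If $\bar z$ is not assumed to be an accumulation point, the limit can differ from $\bar z$. Take $M=N=\mathbb R$ with the usual distances as costs, $H(x,y)=x^2$, $\bar z=(0,0)$, $U=\mathbb R^2$, $\eta=+\infty$, $\varphi(s)=\sqrt s$ and $\lambda_k=\mu_k=1/2$. For $z_0=(1,1)$ and large $\rho$ all the hypotheses hold, yet $z_k=(2^{-k},1)\to(0,1)$.

c) The two-step argument pays twice for the first step. Accordingly, the Euclidean theorem [2, Theorem 8] has a factor $2$ before the square root in its analogue of (3.6). That factor is absent from [10], where the display following (4.12) counts $d(z_0,z_1)$ only once. The proof above shows that the statement is nevertheless correct without it.

The global and the local convergence results of [10, Theorems 4.2 and 4.3] follow at once.

**Theorem 3.2.** *Assume $(\mathcal A)$, and let $H$ have the KL property at each critical point. Then either $d(z_0,z_k)\to+\infty$, or $(z_k)$ has finite length and converges to a critical point.*

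*Proof.* If the first alternative fails, there is an accumulation point $\bar z$. By Lemma 3.1 it is critical and $h_k\downarrow H(\bar z)$. Fix KL data at $\bar z$ and a ball $B(\bar z,\rho)\subset U$. Along a subsequence converging to $\bar z$, the left-hand side of (3.6), written at $z_k$, tends to $0$. So Theorem 3.1 applies to a tail of the sequence. ∎

**Theorem 3.3.** *Assume $(\mathcal A)$, and let $H$ have the KL property at a global minimizer $\bar z$. There is $\epsilon>0$ such that, if $d(z_0,\bar z)<\epsilon$ and $H(z_0)<\min H+\epsilon$, then $(z_k)$ has finite length and converges to a global minimizer.*

*Proof.* We have $\bar h\le h_k\le h_0$, so (3.5) and (3.6) hold when $\epsilon$ is small. Theorem 3.1 gives finite length and $H(z^*)=\bar h$. ∎

## 4 Application: the limit is an inertial Nash equilibrium.

The limit of play is a position that neither player wants to leave, once the cost of leaving is counted. This is shown in [10, Section 6] for potentials continuous in each variable. The same passage to the limit works under $(\mathcal A)$ alone.

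**Proposition 4.1.** *Assume $(\mathcal A)$, and suppose that $z_k\to(x^*,y^*)$, $\lambda_k\to\lambda^*$ and $\mu_k\to\mu^*$. Then, for all $p\in M$ and $q\in N$,*
$$H(x^*,y^*)\le H(p,y^*)+\frac{C_M^2(x^*,p)}{2\lambda^*},\qquad H(x^*,y^*)\le H(x^*,q)+\frac{C_N^2(y^*,q)}{2\mu^*}.$$

*Proof.* By (1.1) and the triangle inequality for $C_M$,
$$f(x_{k+1})+\Psi(x_{k+1},y_k)\le f(p)+\Psi(p,y_k)+\frac{[\beta d_M(x_k,x^*)+C_M(x^*,p)]^2}{2\lambda_k}.$$
Take the lower limit, use the lower semicontinuity of $f$, and add $g(y^*)$. The second inequality follows in the same way from the second line of (1.1). ∎

## 5 Conclusion.

Under $(\mathcal A)$, a round of alternating proximal minimization behaves locally like a projection onto a sublevel set, up to the factor $K$. The coupling between the players and the asymmetry of their costs affect only this factor. With the KL property, confinement and finite length then follow from a one-step induction, and criticality follows from the same inequality (3.4).

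The argument compares each iterate with other feasible points, so it relies on the exact minimization in (1.1). It does not replace the framework of [3] for methods specified only by a decrease condition and a subgradient bound. We have also not revisited the convergence rates of [10, Theorem 4.4].
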